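\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\Q}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathbf i}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{An Optimal Power-Type Method for the Dominant Eigenpair of a General Dual Quaternion Hermitian Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we remove the strictness assumption from the convergence theorem of Cui and Qi for the dual quaternion power method, by modifying the iteration, and we obtain the optimal order of convergence. We first express the dual part of the largest eigenvalue of a dual quaternion Hermitian matrix through an exact penalty. We then give a randomized power-type method which stores a constant number of vectors and is told neither spectral gaps nor multiplicities. For every dual quaternion Hermitian matrix, both parts of the eigenvalue and both parts of the eigenvector are approximated at a linear rate. Accuracy $\delta$ costs $O((gh)^{-1/2}\log(n/(\delta gh)))$ matrix-vector products, where $g$ is the gap of the standard parts and $h$ is the gap of the dual parts inside the leading cluster. Finally, we prove a matching lower bound, in high dimension, for all adaptive randomized algorithms.
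\end{abstract}

\section{Introduction}

Eigenpairs of dual quaternion Hermitian matrices are used in formation control \cite{QWL} and in the synchronization of rigid motions \cite{HBS,ZZS}. Qi and Luo \cite{QL} proved that such a matrix of order $n$ has $n$ eigenvalues, all of them dual numbers. Cui and Qi \cite{CQ} introduced the power method for these matrices. Their main result, \cite[Theorem 4.1]{CQ}, concerns a \emph{strict} dominant eigenvalue: all eigenvalues whose standard parts have the largest modulus must coincide, dual parts included. The eigenvector error after $k$ steps is then $\rho^k$ up to a polynomial factor, where $\rho<1$ is the ratio of the two largest distinct moduli of the standard parts. Without strictness, they proved convergence of the standard parts only, and asked how the eigenpairs can be computed.

Later work followed two lines. The first keeps a single vector. It includes the Rayleigh quotient iteration \cite{DWD}, which is local and solves linear systems, Aitken extrapolation for a strict dominant eigenvalue \cite{CZ25}, and finite-iteration bounds for a simple one \cite{ZZS}. Yang, Qi and Cui \cite{YQC} treated non-Hermitian matrices and showed that the unmodified power method does need a strictness condition. The second line allows equal standard parts with different dual parts. It includes the supplement matrix method \cite{QC}, Jacobi methods \cite{CZ24}, and the eigendecomposition of the dual complex adjoint matrix \cite{CZ25}. These methods answer the question of \cite{CQ} by decomposing the matrix, or at least by finding a basis of a whole eigenspace of the standard part. The dimension of that eigenspace may be comparable with $n$.

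We show that no such basis is needed, and we determine the cost of the problem. Let $g$ be the relative gap below the largest standard part, and let $h$ be the relative gap below the largest dual part attached to it. With $O(N)$ matrix-vector products and a constant number of stored vectors, our method reaches the error $\exp(-cN\sqrt{gh})$ in the whole eigenpair, where $c>0$ is an absolute constant. There is no assumption on multiplicities. In the setting of \cite[Theorem 4.1]{CQ} we have $h=1$, and the number of products per correct digit drops from order $(1-\rho)^{-1}$ to order $(1-\rho)^{-1/2}$. We also prove that no algorithm, even one with unlimited memory and computation, can improve the product $\sqrt{gh}$ or the logarithm of the dimension in the cost. To our knowledge, neither bound was known for general dual quaternion Hermitian matrices.

Several ideas come from other areas. Our penalty is modeled on the exact augmented Lagrangian of Di Pillo and Grippo \cite{DG}. A different penalty for constrained eigenvalues, with an infimum over the penalty parameter, appears in \cite{WX}. Applying polynomials of a pencil shifted by its Rayleigh quotient is the idea of Golub and Ye \cite{GY}. Inner Chebyshev filters, and costs equal to a product of two square roots, are known in convex optimization with linear constraints \cite{SBBLM,SCKR}. Decentralized principal component analysis corresponds to a gossip matrix as the standard part and a block diagonal dual part, so that the largest standard part is known. There, the method of \cite{YZ} is not accelerated in $h$, and the accelerated method of \cite{AEM} pays a further logarithm for its inner loop. For one matrix, query lower bounds for eigenvectors are in \cite{SER,BN}. Our lower bound adapts the reduction to Krylov spaces of \cite{CDLLN} to two noncommuting matrices. It combines this reduction with highly repeated Chebyshev nodes, as in \cite{BN}, and with the slow propagation along a path used in \cite{SBBLM}.

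Section \ref{sec:prelim} fixes the notation and defines the two gaps. Section \ref{sec:penalty} gives the exact penalty. The method and its convergence theorem are in Section \ref{sec:method}, and the lower bound is in Section \ref{sec:lower}. Section \ref{sec:final} lists some open questions.

\section{Dual Quaternion Matrices and Chebyshev Polynomials}\label{sec:prelim}

\subsection{Dual quaternion Hermitian matrices}

Let $\Q$ denote the quaternions, and let $sc(\cdot)$ denote the scalar part. We regard $\Q^n$ as a real Euclidean space of dimension $4n$, with $\ip xy=sc(x^*y)$. A quaternion Hermitian matrix is then a real symmetric operator. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\dagger$ for the pseudoinverse.

The infinitesimal unit $\epsilon$ commutes with quaternions, and $\epsilon^2=0$. {\bf Dual numbers} $a+b\epsilon$, with $a,b$ real, are ordered lexicographically. A {\bf dual quaternion vector} $\hat v=x+y\epsilon$ has unit norm if $\|x\|=1$ and $\ip xy=0$. As in \cite{CQ}, errors are measured by $\|\hat v\|_{2^R}=(\|x\|^2+\|y\|^2)^{1/2}$. A {\bf dual quaternion Hermitian matrix} is
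\[
 \hat Q=A+B\epsilon,\qquad A=A^*,\quad B=B^*\in\Q^{n\times n}.
\]
A product with $\hat Q$ takes two products with $A$ and one with $B$. Conversely, $\hat Qx$ gives both $Ax$ and $Bx$. We therefore count products with $A$ and $B$.

A vector $u+w\epsilon$ with $u\ne0$ is an eigenvector for the eigenvalue $a+b\epsilon$ exactly when
\begin{equation}\label{eq:eig}
 Au=au,\qquad (aI-A)w=(B-bI)u.
\end{equation}
The eigenvalue is {\bf dominant} if $|a|=\|A\|$. Dividing $A$ and $B$ by two positive numbers only rescales $a$, $b$ and $w$. Hence we assume throughout that
\[
 \|A\|\le1,\qquad \|B\|\le 1.
\]

Let $\lambda$ be the largest eigenvalue of $A$. Let $E$ be its eigenspace, $P$ the orthogonal projection onto $E$, and $P^\perp=I-P$. The operator $S=PB|_E$ is the supplement matrix of \cite{QC}. Let $\mu$ be the largest eigenvalue of $S$, with eigenspace $E_1$ and orthogonal projection $P_1$. For $a=\lambda$ and $u\in E$, the second equation in \eqref{eq:eig} is solvable if and only if $Su=bu$. Thus $\lambda+\mu\epsilon$ is the {\bf largest eigenvalue} of $\hat Q$. Every unit $u\in E_1$ gives a corresponding eigenvector of unit norm,
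\begin{equation}\label{eq:u}
 \hat u=u+YBu\,\epsilon,\qquad Y=(\lambda I-A)^\dagger .
\end{equation}
Let $\lambda'<\lambda$ and $\mu'<\mu$ be the next distinct eigenvalues of $A$ and $S$. The {\bf standard gap} and the {\bf dual gap} are
\[
 g=\min\{1,\lambda-\lambda'\},\qquad h=\min\{1,\mu-\mu'\}.
\]
A gap is set to $1$ if there is no next eigenvalue. Both gaps are positive for every $\hat Q$, and $\|Y\|\le1/g$.

The difficulty is already visible for $\hat Q=\mathrm{diag}(1+\epsilon,1-\epsilon)$. Started at $(1,1)^\top/\sqrt2$, the power method produces $(1+k\epsilon,1-k\epsilon)^\top/\sqrt2$. This sequence diverges, and its Rayleigh quotient is always $1$, which is not an eigenvalue.

\subsection{Chebyshev polynomials and random vectors}

The Chebyshev polynomial $T_k$ is bounded by $1$ in modulus on $[-1,1]$, and $T_k(\cosh\vartheta)=\cosh k\vartheta$. For $0\le s\le2$, the derivative of $\mathrm{arccosh}(1+s)$ with respect to $\sqrt s$ lies in $[1,\sqrt2]$. Hence, for $0\le s'\le s\le2$,
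\begin{equation}\label{eq:cheb}
 \tfrac12e^{k(\sqrt s-\sqrt{s'})}\,T_k(1+s')\le T_k(1+s)\le e^{k\sqrt{2s}}.
\end{equation}
Also, $0\le T_k'\le k^2T_k$ on $[1,\infty)$, because $k\tanh k\vartheta\le k^2\sinh\vartheta$.

A {\bf Gaussian vector} has independent standard normal real coordinates. One coordinate of a uniform point on the unit sphere of $\mathbb R^j$, $j\ge3$, has density at most $\sqrt{j/(2\pi)}$. So for a Gaussian $\xi$ in $\Q^n$ or $\Q^{2n}$ and a fixed unit vector $u$,
\begin{equation}\label{eq:gauss}
 \Pr\big(|\ip u\xi|<\omega\|\xi\|\big)\le\omega\sqrt{8n}.
\end{equation}
In particular, $(\|A^k\xi\|/\|\xi\|)^{1/k}\in[\|A\|/2,\|A\|]$ with probability at least $1-2^{-k}\sqrt{8n}$, and likewise for $B$. Thus the scaling above can be found, within a factor of two, at logarithmic cost.

\section{An Exact Penalty for the Largest Eigenvalue}\label{sec:penalty}

The number $\mu$ is the maximum of $\ip x{Bx}$ over unit vectors in $E$. Projecting accurately onto $E$ at every step would be too expensive. We show that a crude substitute $L$ for $P^\perp$ is enough.

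For a Hermitian $L$, define on pairs $z=(x,y)\in\Q^n\times\Q^n$ the operators
\[
 G(L)=\begin{pmatrix}B-4L-2BLB&-3L+6BL^2\\-3L+6L^2B&-18L^3\end{pmatrix},\qquad
 \Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\]
Then
\[
 \ip z{G(L)z}=\ip x{Bx}-6\ip{Ly}x-4\ip x{Lx}-2\ip{Bx-3Ly}{L(Bx-3Ly)}.
\]
The first two terms form the dual part of $\hat v^*(-3L+B\epsilon)\hat v$ for $\hat v=x+y\epsilon$. The last two are penalties. With $f=L(Bx-3Ly)$, we have
\[
 G(L)z=(Bx-3Ly-4Lx-2Bf,\ -3Lx+6Lf),
\]
so one product with $G(L)$ takes four products with $L$ and two with $B$.

\medskip
\noindent{\bf Assumption L} \ We have $L=\ell P+L_0$, where $P^\perp\preceq L_0\preceq2P^\perp$, and $27|\ell|\le\nu\le1$.
\medskip

Given $L$ and a number $\nu$, put $M=200$ and
\begin{equation}\label{eq:H}
 H=G(L)-\nu I,\qquad H_\sigma=H-\sigma\Pi,\qquad R(z)=\frac{\ip z{Hz}}{\|x\|^2}\quad(x\neq0).
\end{equation}
In the analysis we also use
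\[
 D=\mu\Pi-H,\qquad d(z)=\mu-R(z)=\ip z{Dz}/\|x\|^2.
\]

\begin{Thm}\label{thm:penalty}
Under Assumption L, the following statements hold.
\begin{itemize}
\item[(i)] $\ip z{Dz}\ge h\|x-P_1x\|^2$ for all $z=(x,y)$. In particular, $R(z)\le\mu$.
\item[(ii)] There is a unit vector $z_*=(x_*,y_*)$ with $\|x_*\|^2\ge0.9$ and $\ip{z_*}{Dz_*}\le2\nu$.
\item[(iii)] The spectrum of $D$ lies in $[0,2\nu]\cup[h/2,M]$. Consequently,
\begin{equation}\label{eq:res}
 \ip z{Dz}\le\frac2h\|Dz\|^2+2\nu\|z\|^2 .
\end{equation}
\end{itemize}
\end{Thm}

\begin{proof}
We first study $D_0=\mu\Pi-G(L_0)$. Put $u=Px$, $v=P^\perp x$ and $r=P^\perp Bx-3L_0y$. Since $6\ip{L_0y}x=2\ip{Bx-r}v$, we obtain
\begin{align}
 \ip z{D_0z}&=\ip u{(\mu I-S)u}+\ip v{(\mu I+B+4L_0)v}-2\ip rv+2\ip r{L_0r}\notag\\
 &\ge h\|u-P_1u\|^2+\|v\|^2+\|r\|^2\ \ge\ h\|x-P_1x\|^2+\|r\|^2.\label{eq:D0}
\end{align}
Thus $D_0\succeq0$, and its kernel consists of the pairs with $x\in E_1$ and $r=0$.

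Given $z$, put $x_1=P_1x$ and $y_1=Py+\frac13L_0^\dagger Bx_1$. Then $(x_1,y_1)\in\ker D_0$ and $y-y_1\in E^\perp$. Moreover $3L_0(y-y_1)=P^\perp B(x-x_1)-r$, so that $\|y-y_1\|\le\frac13(\|x-x_1\|+\|r\|)$. It follows that
\[
 \mathrm{dist}(z,\ker D_0)^2\le2\big(\|x-x_1\|^2+\|r\|^2\big)\le\frac2h\ip z{D_0z}.
\]
Hence the nonzero eigenvalues of $D_0$ are at least $h/2$.

The diagonal blocks of $G(L_0)$ have norms at most $13$ and $144$, and its off-diagonal blocks have norm at most $30$. So $\|D_0\|\le175$. Since $L^j=\ell^jP+L_0^j$, the corresponding bounds for $G(L)-G(L_0)$ are $6|\ell|$, $18|\ell|$ and $9|\ell|$. Therefore $\|G(L)-G(L_0)\|\le27|\ell|\le\nu$, and
\[
 D_0\preceq D\preceq D_0+2\nu I.
\]
Now (i) follows from \eqref{eq:D0}, and (iii) follows from Weyl's inequalities. For (ii), normalize $(u,\frac13L_0^\dagger Bu)\in\ker D_0$, where $u\in E_1$ is a unit vector.
\end{proof}

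If $\ell=\nu=0$, the theorem gives $\mu=\max_zR(z)$. The penalty weights do not depend on $h$, and $L_0$ approximates $P^\perp$ only within a factor of two.

\section{A Power-Type Method for Computing the Dominant Eigenpair}\label{sec:method}

\subsection{The algorithm}

Besides $T_k$, we use the averaged polynomial
\[
 \psi_k(s)=\frac1{2k+1}\sum_{i=-k}^kT_{|i|}(1-2s/M).
\]
The two components of a pair $z$ or $z_t$ are always denoted by $x,y$ or $x_t,y_t$.

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 1} \ The largest eigenpair of $\hat Q=A+B\epsilon$
\smallskip\hrule\smallskip
\noindent{\bf Require:} $A$, $B$ and an integer budget $N\ge2$.
\begin{enumerate}
\item Draw a Gaussian $\xi\in\Q^n$. By the Lanczos process, find the two largest Ritz values $\theta>\theta'$ of $A$ on the real span of $\xi,A\xi,\dots,A^N\xi$. Put $\gamma=\min\{1,\theta-\theta'\}$, or $\gamma=1$ if this span is a line. Set
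\[
 m=\lceil4/\sqrt\gamma\,\rceil,\quad K=\lfloor N/m\rfloor,\quad
 F(t)=\frac{T_m(1+t-\theta+\gamma/4)}{T_m(1+\gamma/4)}.
\]
Use $L=\frac32(I-F(A))$ and $\nu=e^{-K}$ in \eqref{eq:H}.

\item Set $\sigma=-2$. For each $k=1,2,4,\dots$ with $k\le K$, draw a new Gaussian $\zeta\in\Q^{2n}$ and compute $z=T_k(I+2H_\sigma/M)\zeta$. If $x\ne0$, $\|y\|\le\|x\|$ and $R(z)>\sigma$, accept $z$: set $z_0=z$ and $\sigma=R(z)$. If no vector is ever accepted, report failure.

\item For $k=1,2,4,\dots$, perform the following \emph{round}. Starting from $z_0$, compute
\[
 z_t=\psi_k\big(-H_{R(z_{t-1})}\big)z_{t-1},\qquad t=1,2,\dots,
\]
and end the round at the first $z_t$ which fails the test
\begin{equation}\label{eq:test}
 0<\|z_t\|\le2\|x_t\|,\qquad R(z_t)\ge R(z_0),\qquad \|H_{R(z_t)}z_t\|\le2^{-t}\|x_t\|.
\end{equation}
Each update in round $k$ is charged $k$. Leave this step when the next update would make the total charge exceed $K$.

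\item Call $z_0$, and every iterate that passed \eqref{eq:test}, a \emph{candidate}. Select the candidate $z$ with the largest $R(z)$, scaled so that $\|x\|=1$. Compute $w=\phi(A)Bx$, where $\phi$ is the polynomial $\phi(t)=(1-F(t)^K)^2/(\theta-t)$.
\end{enumerate}
{\bf Output:} $\lambda^{(N)}+\mu^{(N)}\epsilon=\theta+R(z)\epsilon$ and the unit norm vector $\hat v^{(N)}=x+(w-\ip xwx)\epsilon$.
\smallskip\hrule\bigskip

Steps 2 and 3 use at most $4K$ and $2K$ products with $H$. Steps 1 and 4 use at most $N+1$ and $2N-1$ products with $A$. The total is at most $27N$ products with $A$ and $13K$ with $B$. Step 1 needs only the Lanczos tridiagonal matrix, all polynomials are applied by short recurrences, and only the best candidate has to be kept besides $z_0$. So the storage is $O(1)$ vectors and $O(N)$ real numbers.

We work in exact arithmetic. Below, $C$ denotes a sufficiently large absolute constant, which may change from one statement to the next.

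\subsection{The standard part and the standard gap}

A Krylov space generated by one vector does not see the multiplicity of $\lambda$. For this reason Step 1 estimates $g$ as well as $\lambda$. The argument is of the classical Kaniel--Saad type \cite{Saad}.

\begin{Lem}\label{lem:lanczos}
Suppose that the projections of $\xi$ onto the eigenspaces of $\lambda$ and of $\lambda'$ (if it exists) have norms at least $\omega\|\xi\|>0$, and that $N\sqrt g\ge C\log(2/(\omega g))$. Put $\Delta=\lambda-\theta$. Then
\begin{equation}\label{eq:step1}
 \frac2{\sqrt g}\le m\le\frac8{\sqrt g},\qquad \frac{N\sqrt g}{16}\le K\le\frac{N\sqrt g}2,\qquad 0\le m^4\Delta\le e^{-2K}.
\end{equation}
Every eigenvalue $t\ne\lambda$ of $A$ satisfies $\theta-t\ge g/2$ and $|F(t)|\le1/3$. Furthermore, $1\le F(\lambda)\le e^{m^2\Delta}$, and Assumption L holds.
\end{Lem}

\begin{proof}
Normalize $\|\xi\|=1$. The eigenvalues other than $\lambda$ lie in $[-1,\lambda-g]$. The Rayleigh quotient of $T_N((1+g-\lambda)I+A)\xi$, together with \eqref{eq:cheb}, gives
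\begin{equation}\label{eq:Delta}
 0\le\Delta\le\frac2{\omega^2T_N(1+g)^2}\le8\omega^{-2}e^{-2N\sqrt g}\le8^{-4}g^2e^{-N\sqrt g}.
\end{equation}
The Krylov space lies in $\mathbb RP\xi\oplus E^\perp$. By interlacing, $\theta'\le\lambda-g$ whenever $\theta'$ exists. Hence $\gamma\ge g/2$.

We claim that $\gamma\le2g$. We may assume $g<1/2$, so that $\lambda'=\lambda-g$. Let $l$ be a real affine function with $l(\lambda)^2+l(\lambda')^2=1$. Then $|l|\le4/g$ on $[-1,1]$. The vector $v=l(A)T_{N-1}((1+2g-\lambda)I+A)\xi$ satisfies
\[
 \ip v{(A-(\lambda-2g)I)v}\ge g\omega^2T_{N-1}(1+g)^2-32/g^2>0.
\]
So this form is positive definite on a two-dimensional subspace of the Krylov space. Thus $\theta'>\lambda-2g$, which proves the claim.

The bounds $g/2\le\gamma\le2g$ and \eqref{eq:Delta} give \eqref{eq:step1}, and $K\ge5$ for large $C$. An eigenvalue $t\neq\lambda$ satisfies $\theta-t\ge g-\Delta\ge g/2\ge\gamma/4$. Hence the numerator of $F(t)$ has modulus at most $1$, while the denominator is at least $e^2/2>3$. The bounds on $F(\lambda)$ follow from $F(\theta)=1$ and $0\le T_m'\le m^2T_m$. Therefore $L$ has its spectrum on $E^\perp$ in $[1,2]$, and its eigenvalue $\ell$ on $E$ satisfies $27|\ell|\le81e^{-2K}\le\nu$.
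\end{proof}

\subsection{Global approximation of the dual part}

\begin{Lem}\label{lem:global}
Let $0<\tau\le1/2$, $0<\eta<1$ and $\Lambda=\log(2n/(\eta g\tau))$. If $N\ge C\Lambda/\sqrt{g\tau}$, then with probability at least $1-\eta$ the conclusions of Lemma \ref{lem:lanczos} hold, $\nu\le\tau/400$, and Step 2 ends with a vector $z_0$ such that $d(z_0)\le\tau$.
\end{Lem}

\begin{proof}
Let $J$ be the least integer with $3\cdot4^{-J}\le\tau$, and put $\omega=\eta/((J+2)\sqrt{8n})$. Then $2^J\le4/\sqrt\tau$ and $\log(1/\omega)=O(\Lambda)$. By \eqref{eq:gauss}, Lemma \ref{lem:lanczos} applies except with probability $2\eta/(J+2)$. Let $k_0$ be the least power of two with $k_0\ge C_1\Lambda$, where the absolute constant $C_1$ is chosen below. For $C$ large compared with $C_1$, \eqref{eq:step1} gives $2^Jk_0\le K$ and $\nu\le\tau/400$.

We show that, outside the exceptional events, $d:=\mu-\sigma\le3\cdot4^{-j}$ just before the pass with $k=2^jk_0$, for $j=0,\dots,J$. This is clear for $j=0$. Assume it for some $j<J$. Since $\sigma$ never decreases, we may suppose that $d>3\cdot4^{-j-1}$. Then $d>\tau/4\ge100\nu$ and $k\sqrt d\ge k_0/2$.

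We have $H_\sigma=d\,\Pi-D$. By Theorem \ref{thm:penalty}, $H_\sigma\succeq-MI$, and its largest eigenvalue $f$ satisfies
\[
 0.88d\le0.9d-2\nu\le f\le d.
\]
The vector $\zeta$ is independent of $H_\sigma$. Except with conditional probability $\eta/(J+2)$, its component along a unit eigenvector for $f$ has modulus at least $\omega\|\zeta\|$. In that case, with $s=2f/M$,
\[
 \ip z{(H_\sigma-0.9fI)z}\ge\Big(0.1f\omega^2\,T_k(1+s)^2-2M\,T_k(1+0.9s)^2\Big)\|\zeta\|^2.
\]
By \eqref{eq:cheb}, $T_k(1+s)\ge\frac12e^{k\sqrt f/200}T_k(1+0.9s)$. Since $k\sqrt f\ge C_1\Lambda/3$ and $f\ge\tau/5$, the right side is positive when $C_1$ is large. Hence $z\ne0$ and
\[
 d\|x\|^2\ge\ip z{H_\sigma z}\ge\tfrac34d\|z\|^2.
\]
This gives $\|y\|\le\|x\|$ and $R(z)\ge\sigma+\frac34d$. So $z$ is accepted, and $d$ is divided by at least four. The induction is complete.

The exceptional probabilities add up to at most $\eta$. At the end $\sigma\ge\mu-\tau>-2$, so some vector has been accepted.
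\end{proof}

\subsection{Local refinement}

\begin{Lem}\label{lem:onestep}
Let Assumption L hold. Suppose that $x\ne0$, $d=d(z)$ and $k^2d\le M/4$. Then $z'=\psi_k(-H_{R(z)})z$ satisfies
\[
 \|z'-z\|\le\frac{k\sqrt d}5\|z\|,\qquad \|Dz'\|\le2d\|z'\|+\frac{8\sqrt d}k\|z\|.
\]
\end{Lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:psi}
 s\,\psi_k(s)^2\le\frac M{4k^2}\ \text{ on }[0,M],\qquad
 |1-\psi_k(s)|\le2k\sqrt{\frac{|s|}M}\ \text{ on }\Big[-\frac M{4k^2},M\Big].
\end{equation}
For $s=M\sin^2\vartheta$, we have $\psi_k(s)=\frac{\sin(2k+1)\vartheta}{(2k+1)\sin\vartheta}$, which gives the first bound. Also, $1-\psi_k(s)$ is an average of the numbers $2\sin^2i\vartheta\le2k|\sin\vartheta|$. For $s=-M\sinh^2\vartheta$ with $0\le k\sinh\vartheta\le1/2$, the value $\psi_k(s)-1$ is an average of the numbers $2\sinh^2i\vartheta\le2\sinh^2(k\sinh\vartheta)\le2k\sinh\vartheta$. This proves \eqref{eq:psi}.

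The operator $X=-H_{R(z)}=D-d\,\Pi$ has its spectrum in $[-d,M]$, and $\ip z{Xz}=0$. Let $a_s$ be the squared norm of the component of $z$ in the eigenspace of $X$ for $s$. Then
\[
 \sum_{s>0}s\,a_s=\sum_{s<0}|s|\,a_s\le d\|z\|^2.
\]
Together with \eqref{eq:psi}, this yields
\[
 \|z'-z\|^2\le\frac{8k^2d}M\|z\|^2,\qquad \|Xz'\|^2\le d^2\|z'\|^2+\frac{Md}{4k^2}\|z\|^2.
\]
It remains to use $M=200$ and $\|Dz'\|\le\|Xz'\|+d\|z'\|$.
\end{proof}

The proper degree is $k\approx h^{-1/2}$, which is unknown. The next lemma shows that the test \eqref{eq:test} makes up for this at the cost of a constant factor.

\begin{Lem}\label{lem:local}
Let Assumption L hold, and suppose that $d(z_0)\le10^{-6}h$ and $K\sqrt h\ge400$. Then the vector $z$ selected in Step 4 satisfies $d(z)\le82h^{-1}e^{-K\sqrt h/400}$.
\end{Lem}

\begin{proof}
Let $k_*$ be the power of two in $[100/\sqrt h,200/\sqrt h)$. Put
\[
 t_*=\lfloor K/(2k_*)\rfloor\ge1,\qquad d_*=\frac8h4^{-t_*}+50\nu\le\frac{82}he^{-K\sqrt h/400}.
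\]
Suppose, for a contradiction, that every candidate has $d(z)>d_*$. Write $d_t=d(z_t)$.

If $z_t$ passes \eqref{eq:test} in any round, then $d_t\le d_0\le h/8$ and $\|Dz_t\|\le(2^{-t}+d_t)\|x_t\|$. By \eqref{eq:res},
\[
 d_t\le\frac2h(2^{-t}+d_t)^2+8\nu\le\frac4h4^{-t}+\frac{d_t}2+8\nu.
\]
Thus $d_t\le\frac8h4^{-t}+16\nu$, which forces $t<t_*$. Every round therefore has at most $t_*$ updates. The rounds $k=1,2,4,\dots,k_*$ are charged less than $2k_*t_*\le K$ in total. So round $k_*$ is reached, and it ends with a failed test.

We now show that no test fails in round $k_*$. Normalize $\|z_0\|=1$, so that $\|x_0\|\ge0.7$. We prove by induction that $z_t$ is a candidate and that
\[
 d_t\le4^{-t}d_0,\qquad \|z_t-z_0\|\le0.1(1-2^{-t}).
\]
Assume this for $t$. Then $k_*\sqrt{d_t}\le0.2\cdot2^{-t}$, and Lemma \ref{lem:onestep} gives $\|z_{t+1}-z_t\|\le0.05\cdot2^{-t}$. This proves the second bound for $t+1$. Hence $\|x_{t+1}\|\ge0.6$, and both $\|z_t\|$ and $\|z_{t+1}\|$ are at most $1.1\le2\|x_{t+1}\|$. By Lemma \ref{lem:onestep} again,
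\[
 \|Dz_{t+1}\|\le\Big(4d_t+\frac{16\sqrt{d_t}}{k_*}\Big)\|x_{t+1}\|\le0.2\sqrt{hd_t}\,\|x_{t+1}\|.
\]
As $z_t$ is a candidate, $d_t>50\nu$. So \eqref{eq:res} gives $d_{t+1}\le0.08d_t+8\nu\le d_t/4$. Finally, $D^2\preceq MD$ implies
\[
 \|H_{R(z_{t+1})}z_{t+1}\|\le\big(\sqrt{Md_{t+1}}+d_{t+1}\big)\|x_{t+1}\|\le2^{-t-1}\|x_{t+1}\|.
\]
Thus $z_{t+1}$ passes \eqref{eq:test}. This completes the induction and gives the contradiction.
\end{proof}

\subsection{Linear convergence for general dominant eigenvalues}

We can now prove the main theorem.

\begin{Thm}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $\hat Q=A+B\epsilon$ be any dual quaternion Hermitian matrix of order $n$ with $\|A\|,\|B\|\le1$. Let $\lambda+\mu\epsilon$ be its largest eigenvalue, let $g,h$ be its gaps, and let $0<\eta<1$. Algorithm 1 uses at most $27N$ products with $A$, and the following statements hold.
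\begin{itemize}
\item[(i)] If $N\ge\frac C{\sqrt{gh}}\log\frac{2n}{\eta gh}$, then with probability at least $1-\eta$ it uses at most $7N\sqrt g$ products with $B$, and there is a unit norm eigenvector $\hat u$ for $\lambda+\mu\epsilon$ such that
\begin{equation}\label{eq:main}
 |\lambda^{(N)}-\lambda|+|\mu^{(N)}-\mu|+\|\hat v^{(N)}-\hat u\|_{2^R}\le e^{-cN\sqrt{gh}}.
\end{equation}
\item[(ii)] Whatever the value of $h$, if $0<\tau\le1/2$ and $N\ge\frac C{\sqrt{g\tau}}\log\frac{2n}{\eta g\tau}$, then with probability at least $1-\eta$ both $\lambda-\lambda^{(N)}$ and $\mu-\mu^{(N)}$ lie in $[0,\tau]$.
\end{itemize}
\end{Thm}

\begin{proof}
Part (ii) follows from Lemma \ref{lem:global}, since $0\le\Delta\le\nu$ and $0\le d(z)\le d(z_0)$.

For (i), work on the event of Lemma \ref{lem:global} with $\tau=10^{-6}h$. By \eqref{eq:step1}, $13K\le7N\sqrt g$ and $K\sqrt h\ge N\sqrt{gh}/16\ge400$. The errors in the two parts of the eigenvalue are $\Delta\le e^{-2K}$ and $d(z)$, and the latter is bounded by Lemma \ref{lem:local}.

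By Theorem \ref{thm:penalty}(i), $\|x-P_1x\|^2\le d(z)/h<1$. So $u=P_1x/\|P_1x\|$ is well defined, and
\[
 \|x-u\|\le\sqrt{2d(z)/h}\le13h^{-1}e^{-K\sqrt h/800}.
\]
Let $\hat u$ be given by \eqref{eq:u}. We compare $\phi(A)$ with $Y$ by means of Lemma \ref{lem:lanczos}. For an eigenvalue $t\ne\lambda$ of $A$,
\[
 \Big|\phi(t)-\frac1{\lambda-t}\Big|\le\frac{6\cdot3^{-K}}g+\frac{2\Delta}{g^2}\le\frac{7e^{-K}}g.
\]
If $\Delta=0$, then $\phi(\lambda)=0$, because the numerator of $\phi$ has a double zero at $\theta$. Otherwise,
\[
 |\phi(\lambda)|\le(e^{Km^2\Delta}-1)^2/\Delta\le4K^2m^4\Delta\le4e^{-K}.
\]
Hence $\|\phi(A)-Y\|\le7e^{-K}/g$, and $\|w-YBu\|\le(7e^{-K}+\|x-u\|)/g$. Since $\ip u{YBu}=0$,
\[
 \|w-\ip xwx-YBu\|\le\|w-YBu\|+|\ip{x-u}{YBu}|\le\frac{7e^{-K}+2\|x-u\|}g.
\]
Adding the four errors, we see that the left side of \eqref{eq:main} is
\[
 O\big((gh)^{-1}e^{-N\sqrt{gh}/12800}\big).
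\]
For large $C$, the lower bound on $N$ absorbs the prefactor, and \eqref{eq:main} holds with $c=1/25600$.
\end{proof}

If the dominant eigenvalues have standard parts of both signs, or if $A=0$, then $\lambda+\mu\epsilon$ is itself dominant. The remaining case is Assumption A of \cite{CQ}, and the unknown sign is handled as follows.

\begin{Cor}\label{cor:dominant}
Let $1/2\le\|A\|\le1$ and $\|B\|\le1$. Suppose that the standard parts of the dominant eigenvalues have a common sign $s$, and that all other standard parts have modulus at most $\rho\|A\|$, where $0\le\rho<1$. Let $h$ be the dual gap of $s\hat Q$, and put $\kappa=(1-\rho)h/2$. Run Algorithm 1 on $\hat Q$ and on $-\hat Q$, keep the run with the larger $\theta$, and restore the sign. If $N\ge C\kappa^{-1/2}\log(2n/(\eta\kappa))$, then with probability at least $1-\eta$ the result is within $e^{-cN\sqrt\kappa}$ of a dominant eigenpair, in the sense of \eqref{eq:main}.
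\end{Cor}

\begin{proof}
The standard gap of $s\hat Q$ is at least $(1-\rho)/2$, so Theorem \ref{thm:main}(i) applies to that run, with $gh\ge\kappa$. For large $C$ its error is below $(1-\rho)/2$, and so its $\theta$ exceeds $\rho\|A\|$. The other run always has $\theta\le\rho\|A\|$.
\end{proof}

\noindent{\bf Remark.} For a strict dominant eigenvalue, $h=1$. The exponent in Corollary \ref{cor:dominant} is then of order $\sqrt{1-\rho}$ per product, against $\log(1/\rho)\approx1-\rho$ in \cite[Theorem 4.1]{CQ}. This is a gain in order as $\rho\to1$. We claim no gain in the strict case when $\rho$ is far from $1$. Unlike \cite{CQ}, we use random starting vectors, and the nearby eigenvector $\hat u$ may depend on $N$.

\section{A Matching Lower Bound}\label{sec:lower}

In this section, an {\bf algorithm} is any measurable randomized procedure which accesses $\hat Q$ through at most $N_A$ products with the standard part and at most $N_B$ products with the dual part. Its queries may be adaptive. Its queries and its output need not lie in the span of earlier vectors, and it may know the entire spectrum.

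\subsection{Reduction to words in two matrices}

\begin{Lem}\label{lem:words}
Fix Hermitian $A,B\in\Q^{n\times n}$, and let $U$ be a Haar distributed quaternion unitary matrix. Let $x\in\Q^n$ be the output of an algorithm on $U^*(A+B\epsilon)U$, and put $q=N_A+N_B+1$. On a suitable probability space, there are independent Gaussian vectors $\xi_1,\dots,\xi_q\in\Q^n$ and random quaternions $c_{W,i}$ such that
\begin{equation}\label{eq:words}
 Ux=\sum_W\sum_{i=1}^qW(A,B)\,\xi_i\,c_{W,i}.
\end{equation}
Here $W$ runs over the words with at most $N_A$ letters $A$ and at most $N_B$ letters $B$.
\end{Lem}

\begin{proof}
Fix the internal randomness of the algorithm. We sample $U$ gradually. At each moment $U$ is specified on a right subspace $V$, initially $\{0\}$. Conditionally on the past, it is uniform among the unitary extensions of this restriction.

Let $v$ be the $i$-th query. If $v\notin V$, let $v'$ be its normalized component in $V^\perp$. The conditional law of $Uv'$ is uniform on the unit sphere of $(UV)^\perp$. We take $Uv'$ to be the normalized projection of a fresh Gaussian vector $\xi_i$ onto $(UV)^\perp$, and we add $v$ to $V$.

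Now the vector $a=AUv$, or $a=BUv$, is determined, and the answer to the query is $U^*a$. If $a\notin UV$, let $a'$ be its normalized component in $(UV)^\perp$. We draw $U^*a'$ uniformly from the unit sphere of $V^\perp$, using independent randomness, and add it to $V$. This determines the answer.

The output $x$ is treated as a last query which receives no answer, and then $U$ is completed uniformly. Every value was drawn from its correct conditional law, so $(U,x)$ has the required distribution. By induction, after $j$ products with the standard part and $j'$ with the dual part, $UV$ lies in the right span of the vectors $W(A,B)\xi_i$, where $W$ has at most $j$ letters $A$ and $j'$ letters $B$. This gives \eqref{eq:words}.
\end{proof}

\subsection{The hard matrices}

\begin{Thm}\label{thm:lower}
There is an absolute constant $n_0$ with the following property. Let $g_0,h,\delta\in(0,1/2]$ and $n\ge n_0$ satisfy $(g_0h)^{-1/2}\log(n/\delta)\le n^{1/10}$. There is a random dual quaternion Hermitian matrix of order $n$, with both parts of norm $1$, standard gap $g\in[g_0,5g_0]$, dual gap $h$ and largest eigenvalue $1+\frac23\epsilon$, for which the following holds. If an algorithm has $N_A,N_B\le n^{1/10}$ and
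\[
 N_A\le\frac{\log(n/\delta)}{20\sqrt{g_0h}}\qquad\text{or}\qquad N_B\le\frac{\log(n/\delta)}{20\sqrt h},
\]
then with probability at least $3/4$ its output is farther than $\delta$ from every unit norm eigenvector for $1+\frac23\epsilon$, already in the standard part.
\end{Thm}

\begin{proof}
\emph{One cell.} Put $p=\lfloor(2g_0)^{-1/2}\rfloor$, so that $2g_0\le p^{-2}\le8g_0$. Let $A_0$ be the tridiagonal matrix of order $3p$ with off-diagonal entries $\frac12$ and diagonal $(\frac12,0,\dots,0,\frac12)$. Its eigenvalues are $\cos(j\pi/(3p))$ for $0\le j<3p$, and its top eigenvector is constant. Its gap satisfies
\[
 g_0\le\frac1{2p^2}\le1-\cos\frac\pi{3p}\le\frac{\pi^2}{18p^2}\le5g_0.
\]
Let $Z$ have ones in the positions $(j,j+2p)$, $1\le j\le p$, and zeros elsewhere. For an angle $\alpha$, put
\[
 B_\alpha=e^{\ii\alpha}Z+e^{-\ii\alpha}Z^\top.
\]
Then $\|B_\alpha\|=1$. The supplement matrix of the cell $A_0+B_\alpha\epsilon$ is the number $\frac23\cos\alpha$.

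An entry of $W(A_0,B_\alpha)$ is a sum over walks on $\{1,\dots,3p\}$. A letter $A$ moves the walk by at most $1$. A letter $B$ moves it by $\pm2p$ and contributes the factor $e^{\pm\ii\alpha}$. So a walk with total factor $e^{\ii j\alpha}$ satisfies $|j|\le N_B$ and $2p|j|\le N_A+3p$. Since $1/(2p)\le\sqrt{2g_0}$, either hypothesis on $N_A,N_B$ gives, for large $n_0$,
\begin{equation}\label{eq:degree}
 |j|\le r:=\Big\lfloor\frac{\log(n/\delta)}{10\sqrt h}\Big\rfloor.
\end{equation}

\emph{The matrix.} Let $t_0,\dots,t_r$ be the images of the points $\cos(j\pi/r)$ under the increasing affine map from $[-1,1]$ onto $[-1,1-\frac32h]$. Put $\alpha_j=\arccos t_j$. Let $A+B\epsilon$ be the direct sum of one special cell with angle $0$, a group of
\[
 b=\Big\lfloor\frac{n-3p}{6p(r+1)}\Big\rfloor
\]
cells for each of the $2(r+1)$ angles $\pm\alpha_j$, and a zero block which brings the order to $n$. Since $p,r\le n^{1/10}$, we have $b=\Omega(n^{4/5})$. The norms, the gaps and the largest eigenvalue are as stated, and $E_1$ is supported on the special cell. The input is $U^*(A+B\epsilon)U$, with $U$ Haar distributed.

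Apply Lemma \ref{lem:words} to the standard part $x$ of the output. For each cell, collect the real coordinates of $\xi_1,\dots,\xi_q$ on that cell in a vector $\chi\in\mathbb R^s$, where $s=12pq=O(n^{1/5})$. These vectors are independent and Gaussian. By \eqref{eq:words} and \eqref{eq:degree}, the restriction of $Ux$ to a cell with angle $\alpha$ is $\Phi(\alpha)\chi$. Here $\Phi$ is a real $12p\times s$ matrix of trigonometric polynomials of degree at most $r$. It is random, but it is the same for all cells.

\emph{Interpolation.} The matrix $\frac12(\Phi(\alpha)+\Phi(-\alpha))$ is a polynomial of degree at most $r$ in $\cos\alpha$. Let $l_j$ be the Lagrange basis for the nodes $t_j$. The signs of $l_j(1)$ alternate, so interpolation of the transplanted Chebyshev polynomial gives
\[
 \sum_j|l_j(1)|=T_r\Big(1+\frac{3h}{2-3h/2}\Big)\le T_r(1+3h)\le e^{r\sqrt{6h}}\le(n/\delta)^{1/4}.
\]
Consequently,
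\begin{equation}\label{eq:interp}
 \|\Phi(0)\|_F^2\le(n/\delta)^{1/2}\max_{j,\pm}\|\Phi(\pm\alpha_j)\|_F^2.
\end{equation}

\emph{Conclusion.} Let $\chi_0$ belong to the special cell. Consider the event that $\|\chi_0\|^2\le10s$ and that $\sum\chi\chi^\top\succeq\frac b2I$ in every group. In one group,
\[
 \mathbb E\,\Big\|\frac1b\sum\chi\chi^\top-I\Big\|_F^2=\frac{s(s+1)}b.
\]
By Markov's inequality, the event fails with probability at most
\[
 \frac1{10}+\frac{8(r+1)s(s+1)}b=\frac1{10}+O(n^{-3/10})\le\frac14.
\]
Suppose that it holds, and that $Ux$ is within $\delta$ of a unit vector supported on the special cell. Then $\|\Phi(0)\chi_0\|\ge1/2$, while each group gives $\frac b2\|\Phi(\pm\alpha_j)\|_F^2\le\delta^2$. By \eqref{eq:interp},
\[
 \frac14\le10s\,(n/\delta)^{1/2}\,\frac{2\delta^2}b=O(n^{-1/10}).
\]
This is impossible for large $n_0$.
\end{proof}

\noindent{\bf Remark.} In the range of Theorem \ref{thm:lower}, $\log(1/(gh))=O(\log n)$. Take $\eta=1/4$ in Theorem \ref{thm:main}. The two theorems then show that the worst-case number of products with $\hat Q$ needed to find the largest eigenpair to accuracy $\delta$ is
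\[
 \Theta\Big(\frac{\log(n/\delta)}{\sqrt{gh}}\Big).
\]
Algorithm 1 attains this order while using only $O(h^{-1/2}\log(n/\delta))$ products with the dual part, which matches the second bound of Theorem \ref{thm:lower}. Some restriction on the dimension is necessary, since $n$ products determine $\hat Q$.

\section{Final Remarks}\label{sec:final}

We have shown that a dominant eigenpair of any dual quaternion Hermitian matrix can be computed at a linear rate with a constant number of stored vectors, and without knowledge of its gaps. For the largest eigenpair, the loss of strictness costs a factor of order $h^{-1/2}$, and in high dimension no algorithm avoids this factor.

Our results concern exact arithmetic. The constants are far from optimized, and we have made no numerical experiments. We leave three questions open.
\begin{enumerate}
\item What is the best constant $c$ in the exponent $cN\sqrt{gh}$, if $N$ counts products with $\hat Q$?
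\item Does the lower bound persist until the number of products is of order $n$?
\item Is there a numerically stable version of Algorithm 1, in which standard parts that agree up to rounding errors are treated as equal?
\end{enumerate}

\end{document}
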